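# A Short Proof That the Conic Robust MISO Precoding Problem Is Tractable

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider transmit power minimization in a multiuser downlink with positive noise powers, where the second-order cone form of the signal-to-interference-plus-noise ratio constraints must hold for all channels in given complex balls. Vučić and Boche proved that the ellipsoid method solves this problem with polynomial complexity. We give a simpler proof, under the usual conventions for that method: the problem is feasible, the first ellipsoid has the optimum in its interior, and the best accepted center is kept. One eigenvalue shift and one choice of phase turn the search for the worst channel into the maximization of a smooth concave function over a ball. No S-lemma, rank-one decomposition or description of Lorentz-positive maps is used. The same observation yields their semidefinite reformulation of the mean square error constraints. It also shows that this reformulation, proposed as a conservative substitute for the conic problem, is exact for it.**

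***Index Terms*—Multiuser MISO systems, robust precoding, hidden convexity, ellipsoid method, semidefinite programming.**

## I. Introduction

A base station with several antennas can separate single-antenna users by precoding, as long as it knows their channels. In such a multiple-input single-output (MISO) downlink, the channels are usually known only up to an error. A worst-case design therefore asks for the precoder of least power that meets each user's quality target on a whole ball of channels.

For targets on the signal-to-interference-plus-noise ratio (SINR), a standard sufficient condition is one second-order cone constraint per channel. The resulting problem is convex. Its difficulty lies in testing a given precoder, since the worst channel is the *maximizer* of a convex function.

Vučić and Boche [1, Theorem 3] showed that this test and the construction of a separating hyperplane can be done efficiently, so that the ellipsoid method solves the problem with polynomial complexity. This is the theorem that we reprove. We also reprove the other central result of [1], the linear matrix inequality (LMI) for targets on the mean square error (MSE).

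### A. Related Work and Contributions

The conic problem was posed in [2]. The proof in [1] follows [3]. It checks the sign of one side of the constraint, squares, applies the S-lemma, and searches for the multiplier. If the search fails, two of the collected certificates are merged into a matrix of rank at most two, which is decomposed again to extract a violating channel. Huang, Palomar and Zhang [4] later obtained an exact semidefinite program (SDP) from Hildebrand's description of Lorentz-positive maps [5]. The MSE formulation was also studied in [6]. Designs that iterate over worst cases appear in [7] and [8], and the latter uses hidden convexity for cone constraints.

The ingredients of our argument come from the trust-region literature. Shifting a quadratic by an extreme eigenvalue, and then moving along the eigenvector to the sphere, is the device of [9], [10]. It was applied to robust quadratic programs in [11]. A multiple eigenvalue leaves room for an additional linear constraint [12], [13], and the advantage of complex variables in quadratic problems is also known [12]. Our step is to make the shift *under the square root*, and to use the phase of the eigenvector to hold the other side of the constraint fixed.

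For complex balls and positive noise powers, this gives:

- A direct proof of [1, Theorem 3] with explicit bounds, in the standard sense of convergence of the ellipsoid method. Apart from elementary facts, only the volume estimate for one ellipsoid step is quoted.
- A proof of the MSE reformulation [1, Theorem 2] without the S-lemma.
- A proof of [1, Theorem 4] and of its converse. The converse explains the agreement of two designs that was observed numerically in [1]. We are not aware of an earlier proof of it.

### B. Notation

Channels are row vectors, $(\cdot)^*$ is the conjugate transpose, and $\boldsymbol e_k$ is the $k$th standard basis column. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Complex spaces are treated as real Euclidean spaces with $\langle\boldsymbol A,\boldsymbol G\rangle=\Re\,\mathrm{Tr}\{\boldsymbol A^*\boldsymbol G\}$. Gradients and affine functions refer to this real structure. An operation is a real arithmetic operation, a comparison or a square root.

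### C. Outline of the Paper

Section II states the problem. Section III proves the main theorem, and Section IV treats the MSE constraints. Section V compares the proof with earlier ones, and Section VI concludes.

## II. System Model

A base station with $M$ antennas serves $K$ users through a precoder $\boldsymbol G\in\mathbb C^{M\times K}$ of power $P(\boldsymbol G)=\|\boldsymbol G\|^2$. The channel of user $k$ is

$$\boldsymbol h_k(\boldsymbol w)=\hat{\boldsymbol h}_k+\varepsilon_k\boldsymbol w,\qquad \boldsymbol w\in\mathcal W=\{\boldsymbol w\in\mathbb C^{1\times M}:\|\boldsymbol w\|\le1\},$$

where $\hat{\boldsymbol h}_k$ and $\varepsilon_k\ge0$ are known. The user has noise level $\sigma_k>0$ and SINR target $\gamma_k>0$. With $c_k=\sqrt{1+\gamma_k^{-1}}$, define

$$\phi_k(\boldsymbol G,\boldsymbol w)=\sqrt{\|\boldsymbol h_k(\boldsymbol w)\boldsymbol G\|^2+\sigma_k^2}-c_k\Re\{\boldsymbol h_k(\boldsymbol w)\boldsymbol G\boldsymbol e_k\}. \tag{1}$$

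In complex notation, problem (22) of [1] is

$$\min_{\boldsymbol G}\ P(\boldsymbol G)\quad\text{s.t.}\quad v(\boldsymbol G):=\max_k\max_{\boldsymbol w\in\mathcal W}\phi_k(\boldsymbol G,\boldsymbol w)\le0. \tag{2}$$

It has $d=2MK$ real unknowns. As functions of $\boldsymbol G$, all $\phi_k$, and hence $v$, are convex and Lipschitz with constant

$$L=\max_k\,(1+c_k)(\|\hat{\boldsymbol h}_k\|+\varepsilon_k).$$

The feasible set $\mathcal S$ is thus closed and convex. If it is nonempty, (2) has a unique solution $\boldsymbol G^\star$, the point of $\mathcal S$ nearest to the origin.

## III. Robust SINR-Constrained Optimization

### A. The Worst Channel

For fixed $\boldsymbol G$ and $k$, the function (1) has the form

$$\phi(\boldsymbol w)=\sqrt{\|\boldsymbol b+\boldsymbol w\boldsymbol C\|^2+\sigma^2}-\ell(\boldsymbol w), \tag{3}$$

where $\sigma>0$ and $\ell$ is real-valued and affine. Here $\boldsymbol b=\hat{\boldsymbol h}_k\boldsymbol G$ and $\boldsymbol C=\varepsilon_k\boldsymbol G$, but the next lemma holds for any complex $\boldsymbol b$ and $\boldsymbol C$.

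*Lemma 1:* Let $\rho$ be the largest eigenvalue of $\boldsymbol C\boldsymbol C^*$, and put

$$q(\boldsymbol w)=\|\boldsymbol b+\boldsymbol w\boldsymbol C\|^2+\sigma^2+\rho\,(1-\|\boldsymbol w\|^2),\qquad F=\sqrt q-\ell. \tag{4}$$

On $\mathcal W$, the function $F$ is smooth and concave, and $F\ge\phi$. From any $\boldsymbol w\in\mathcal W$ one obtains explicitly a $\boldsymbol w'\in\mathcal W$ with $\phi(\boldsymbol w')\ge F(\boldsymbol w)$. In particular, $\max_{\mathcal W}\phi=\max_{\mathcal W}F$.

*Proof:* The quadratic part of $q$ is $\boldsymbol w(\boldsymbol C\boldsymbol C^*-\rho\boldsymbol I)\boldsymbol w^*\le0$, so $q$ is concave. On $\mathcal W$ we have $q\ge\sigma^2>0$, so $F$ is smooth and concave there. Clearly $F\ge\phi$ on $\mathcal W$, with equality on the unit sphere.

Take a unit vector $\boldsymbol u$ with $\boldsymbol u\boldsymbol C\boldsymbol C^*=\rho\boldsymbol u$. The linear part of $\ell$ is $\Re\{\boldsymbol w\boldsymbol z\}$ for some column $\boldsymbol z$. Choose the phase of $\boldsymbol u$ so that $\Re\{\boldsymbol u\boldsymbol z\}=0$. On the line $\boldsymbol w+s\boldsymbol u$, $s\in\mathbb R$, the function $\ell$ is then constant and $q$ is affine. The line meets $\mathcal W$ in a chord containing $\boldsymbol w$, so one endpoint $\boldsymbol w'$ has $q(\boldsymbol w')\ge q(\boldsymbol w)$. As $\|\boldsymbol w'\|=1$, we get $\phi(\boldsymbol w')=F(\boldsymbol w')\ge F(\boldsymbol w)$. ∎

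### B. Application of the Ellipsoid Method

What remains is standard convex optimization. We recall the method for minimizing a convex function $p$ over a set $\mathcal X\subseteq\mathbb R^n$, $n\ge2$.

---

**Algorithm 1** Ellipsoid method.

Start from $\mathcal E_0=\{\boldsymbol x+\boldsymbol B\boldsymbol y:\|\boldsymbol y\|\le1\}$, with $\boldsymbol B$ invertible. Repeat $T$ times:

1. Test the center $\boldsymbol x$. If it is *accepted*, set $\boldsymbol a=\nabla p(\boldsymbol x)$, and stop if $\boldsymbol a=\boldsymbol 0$. If it is *rejected*, take $\boldsymbol a\ne\boldsymbol 0$ with $\boldsymbol a^T(\boldsymbol y-\boldsymbol x)\le0$ for all $\boldsymbol y\in\mathcal X$.
2. With $\boldsymbol\xi=\boldsymbol B^T\boldsymbol a/\|\boldsymbol B^T\boldsymbol a\|$, update
$$\boldsymbol x\leftarrow\boldsymbol x-\frac{\boldsymbol B\boldsymbol\xi}{n+1},\qquad \boldsymbol B\leftarrow\frac{n\boldsymbol B}{\sqrt{n^2-1}}+\Big(\frac n{n+1}-\frac n{\sqrt{n^2-1}}\Big)\boldsymbol B\boldsymbol\xi\boldsymbol\xi^T.$$

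Return the accepted center with the least value of $p$.

---

Each update gives an ellipsoid that contains the half $\{\boldsymbol y:\boldsymbol a^T(\boldsymbol y-\boldsymbol x)\le0\}$ of the previous one, and has at most $e^{-1/(2n)}$ times the volume of the previous ellipsoid [14, Ch. 3]. The following consequence is the classical argument of [15, Lecture 5].

*Lemma 2:* Let $p$ be convex and differentiable on a convex set containing $\mathcal X$ and all accepted centers. Suppose that $\mathcal E_0$ lies in a ball of radius $R$, and that $\mathcal X\cap\mathcal E_0$ contains a closed ball $\mathcal N$ of radius $r$. If $T>2n^2\ln(R/r)$, the algorithm returns a point with $p\le\max_{\mathcal N}p$.

*Proof:* A center with zero gradient minimizes $p$. If no such center is accepted, the last ellipsoid has smaller volume than $\mathcal N$. Hence $\boldsymbol a^T(\boldsymbol y-\boldsymbol x)>0$ at some step, for some $\boldsymbol y\in\mathcal N$. That step cannot be a rejection, so $\boldsymbol x$ was accepted, and convexity gives $p(\boldsymbol x)<p(\boldsymbol y)$. ∎

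With $p=P$, $\mathcal X=\mathcal S$ and an exact test, the iteration is that of [1, Algorithm 1]. The paper [1] leaves the initialization and the meaning of convergence to [15], where the output is the best feasible center. We use the same meaning, and Appendix A shows why it is needed. We also allow a tolerance $\tau$ in the test, so that every computation is finite.

*Theorem 1:* Consider (2), with $\sigma_k>0$, $\gamma_k>0$ and $\varepsilon_k\ge0$.

**(a)** For any $\bar{\boldsymbol G}$ and $\tau>0$, one can either *accept* $\bar{\boldsymbol G}$ by certifying $v(\bar{\boldsymbol G})\le\tau$, or *reject* it by finding $\boldsymbol A$ with

$$\langle\boldsymbol A,\boldsymbol G-\bar{\boldsymbol G}\rangle<0\qquad\text{for all }\boldsymbol G\in\mathcal S. \tag{5}$$

This takes one leading eigenpair of $\bar{\boldsymbol G}\bar{\boldsymbol G}^*$ and $O\big(KM^3(M+K)\ln(2+L\|\bar{\boldsymbol G}\|/\tau)\big)$ operations.

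**(b)** Let $\mathcal S\ne\emptyset$, and let $\boldsymbol G^\star$ be interior to $\mathcal E_0$. Choose $r_0,R>0$ with

$$\{\|\boldsymbol G-\boldsymbol G^\star\|\le r_0\}\subseteq\mathcal E_0\subseteq\{\|\boldsymbol G\|\le R\},$$

and put $m=\min_k\sigma_k^2/(\sigma_k+2LR)$. For $0<\theta\le r_0/(2R)$, run Algorithm 1 with a test of tolerance $0\le\tau\le m\theta/2$ for

$$T>2d^2\ln\frac{LR}{m\theta}$$

steps. It returns a center $\bar{\boldsymbol G}$, the precoder $\hat{\boldsymbol G}=(1+2\tau/m)\bar{\boldsymbol G}$ is exactly feasible, and

$$\|\hat{\boldsymbol G}-\boldsymbol G^\star\|^2\le P(\hat{\boldsymbol G})-P(\boldsymbol G^\star)\le16\,\theta\,P(\boldsymbol G^\star). \tag{6}$$

In particular, with the exact test ($\tau=0$), the best feasible center converges geometrically to $\boldsymbol G^\star$. With $\tau=m\theta/2$, accuracy (6) is reached at a cost polynomial in $M$, $K$ and $\ln(LR/(m\theta))$.

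*Proof:* (a) Fix $k$, and let $F$ be the function (4) for $\phi_k(\bar{\boldsymbol G},\cdot)$. Put $H=(\|\hat{\boldsymbol h}_k\|+\varepsilon_k)\|\bar{\boldsymbol G}\|$. On $\mathcal W$ we have $\sigma_k\le\sqrt q\le\sigma_k+2H$ and $|\ell|\le c_kH$, so $F$ varies by at most $V=2L\|\bar{\boldsymbol G}\|$.

Apply Algorithm 1 to $p=-F$ with $\mathcal X=\mathcal E_0=\mathcal W$, rejecting exactly the centers $\boldsymbol x\notin\mathcal W$, with $\boldsymbol a=\boldsymbol x$. Let $\boldsymbol w_0$ maximize $F$, and let $r=\tau/(\tau+V)$. By concavity, $F\ge F(\boldsymbol w_0)-\tau$ on the ball $(1-r)\boldsymbol w_0+r\mathcal W$. By Lemma 2, we reach this value in $O(M^2\ln(2+V/\tau))$ steps of $O(M(M+K))$ operations each. Lemma 1 then gives $\boldsymbol w_k'\in\mathcal W$ with

$$\phi_k(\bar{\boldsymbol G},\boldsymbol w_k')\ge\max_{\boldsymbol w\in\mathcal W}\phi_k(\bar{\boldsymbol G},\boldsymbol w)-\tau. \tag{7}$$

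If the left side is nonpositive for every $k$, accept. Otherwise take a $k$ for which it is positive, put $\boldsymbol h=\boldsymbol h_k(\boldsymbol w_k')$, and let

$$\boldsymbol A=\nabla_{\boldsymbol G}\phi_k(\bar{\boldsymbol G},\boldsymbol w_k')=\boldsymbol h^*\bigg(\frac{\boldsymbol h\bar{\boldsymbol G}}{\sqrt{\|\boldsymbol h\bar{\boldsymbol G}\|^2+\sigma_k^2}}-c_k\boldsymbol e_k^T\bigg).$$

For $\boldsymbol G\in\mathcal S$, convexity gives $\langle\boldsymbol A,\boldsymbol G-\bar{\boldsymbol G}\rangle\le\phi_k(\boldsymbol G,\boldsymbol w_k')-\phi_k(\bar{\boldsymbol G},\boldsymbol w_k')<0$. This is (5), and it forces $\boldsymbol A\ne\boldsymbol 0$ when $\mathcal S\neq\emptyset$.

(b) Scaling up a precoder creates slack:

$$v((1+s)\boldsymbol G)\le(1+s)\,v(\boldsymbol G)-ms\qquad(s\ge0,\ \|\boldsymbol G\|\le R). \tag{8}$$

Indeed, let $x=\|\boldsymbol h_k(\boldsymbol w)\boldsymbol G\|\le LR$ and $N=\sqrt{x^2+\sigma_k^2}$. By the triangle inequality, the square root in (1) becomes at most $N+sx$ after scaling. Since $N-x=\sigma_k^2/(N+x)\ge m$, this is at most $(1+s)N-ms$.

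By (8) and the Lipschitz bound, the ball $\mathcal N$ with center $(1+\theta)\boldsymbol G^\star$ and radius $m\theta/L$ lies in $\mathcal S$. Since $m\le v(\boldsymbol 0)\le L\|\boldsymbol G^\star\|$, its points are within $2\theta\|\boldsymbol G^\star\|\le r_0$ of $\boldsymbol G^\star$. Thus $\mathcal N\subseteq\mathcal E_0$, and Lemma 2 gives

$$v(\bar{\boldsymbol G})\le\tau,\qquad\|\bar{\boldsymbol G}\|\le\min\{R,\ (1+2\theta)\|\boldsymbol G^\star\|\}.$$

Now (8), with $s=2\tau/m\le\theta\le1/2$, yields $v(\hat{\boldsymbol G})\le0$. The right inequality in (6) follows from $(1+\theta)^2(1+2\theta)^2\le1+16\theta$. The left one is equivalent to $\langle\boldsymbol G^\star,\hat{\boldsymbol G}-\boldsymbol G^\star\rangle\ge0$, which is the optimality condition for $\boldsymbol G^\star$. ∎

By (7), the test locates $v(\bar{\boldsymbol G})$ in an interval of length $\tau$. It therefore decides feasibility exactly once $\tau<|v(\bar{\boldsymbol G})|$. The case $\tau=0$ corresponds to maximizing $F$ exactly, just as the exact test of [1] corresponds to carrying its bisection to the limit.

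## IV. MSE as the Performance Measure

Let user $k$ divide its received signal by a number $f_k>0$ that does not depend on the channel error. For uncorrelated unit-power symbols, its error is

$$\mathrm{MSE}_k(\boldsymbol w)=f_k^{-2}\big(\|\boldsymbol h_k(\boldsymbol w)\boldsymbol G-f_k\boldsymbol e_k^T\|^2+\sigma_k^2\big).$$

The results of this section come from the first-order condition at the maximum of $F$.

*Lemma 3:* If the function (3) is nonpositive on $\mathcal W$, there are $t>0$ and $\nu\ge0$ such that, for all $\boldsymbol w\in\mathbb C^{1\times M}$,

$$\|\boldsymbol b+\boldsymbol w\boldsymbol C\|^2+\sigma^2+\nu(1-\|\boldsymbol w\|^2)\le2t\,\ell(\boldsymbol w)-t^2. \tag{9}$$

*Proof:* Let $\boldsymbol w_0$ maximize $F$ on $\mathcal W$, and set $t=\sqrt{q(\boldsymbol w_0)}>0$. Lemma 1 gives $F(\boldsymbol w_0)\le0$, that is, $t\le\ell(\boldsymbol w_0)$. The gradient of $F$ at $\boldsymbol w_0$ is zero or an outward normal of $\mathcal W$. Hence

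$$\nabla q(\boldsymbol w_0)-2t\nabla\ell=2\kappa\boldsymbol w_0$$

for some $\kappa\ge0$ with $\kappa(1-\|\boldsymbol w_0\|^2)=0$. The concave quadratic $q-2t\ell+\kappa(1-\|\boldsymbol w\|^2)$ is therefore stationary at $\boldsymbol w_0$. Its global maximum is $t^2-2t\ell(\boldsymbol w_0)\le-t^2$. Take $\nu=\rho+\kappa$. ∎

*Theorem 2:* In the model of Section II, fix $\boldsymbol G$ and $k$.

**(a)** Let $f_k,\mu_k>0$, and put $\beta=f_k\sqrt{\mu_k}$ and $\boldsymbol b=\hat{\boldsymbol h}_k\boldsymbol G-f_k\boldsymbol e_k^T$. Then $\mathrm{MSE}_k\le\mu_k$ on $\mathcal W$ if and only if, for some real $\lambda$,

$$\begin{bmatrix}\beta-\lambda&\boldsymbol b&\sigma_k&\boldsymbol 0\\ \boldsymbol b^*&\beta\boldsymbol I&\boldsymbol 0&-\varepsilon_k\boldsymbol G^*\\ \sigma_k&\boldsymbol 0&\beta&\boldsymbol 0\\ \boldsymbol 0&-\varepsilon_k\boldsymbol G&\boldsymbol 0&\lambda\boldsymbol I\end{bmatrix}\succeq\boldsymbol 0. \tag{10}$$

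**(b)** Let $\mu_k=1/(1+\gamma_k)$. Then $\phi_k(\boldsymbol G,\cdot)\le0$ on $\mathcal W$ if and only if there is one $f_k>0$ with $\mathrm{MSE}_k\le\mu_k$ on all of $\mathcal W$.

*Proof:* (a) Put $\boldsymbol C=\varepsilon_k\boldsymbol G$. The MSE constraint says that (3), with $\ell\equiv\beta$, is nonpositive on $\mathcal W$. Take the Schur complement of the central block $\beta\boldsymbol I_{K+1}$ in (10), and evaluate it on the rows $[\,1\ \ {-\boldsymbol w}\,]$. Their complex multiples are dense, so (10) is equivalent to

$$\|\boldsymbol b+\boldsymbol w\boldsymbol C\|^2+\sigma_k^2+\beta\lambda(1-\|\boldsymbol w\|^2)\le\beta^2\qquad\text{for all }\boldsymbol w. \tag{11}$$

If (10) holds, then $\lambda\ge0$, and (11) implies the MSE constraint. Conversely, Lemma 3 and $2t\beta-t^2\le\beta^2$ give (11) with $\lambda=\nu/\beta$.

(b) Write (1) as $N(\boldsymbol w)-\ell(\boldsymbol w)$, where $N$ is the square root. Since $(1-\mu_k)c_k^2=1$, the substitution $f_k=c_kt$ gives

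$$f_k^2(\mathrm{MSE}_k-\mu_k)=N^2-2t\ell+t^2=(N-t)^2+2t\,\phi_k. \tag{12}$$

If $\phi_k\le0$ on $\mathcal W$, Lemma 3 supplies a $t>0$ for which the middle expression is nonpositive on $\mathcal W$. If $\mathrm{MSE}_k\le\mu_k$, the last expression shows that $\phi_k\le0$. ∎

Part (a) is [1, Theorem 2], and the "if" half of (b) gives [1, Theorem 4]. By the "only if" half, minimizing $P$ subject to the $K$ LMIs (10), each of order $M+K+2$, solves (2) exactly. The ellipsoid design and the SDP design of [1] thus have the same feasible precoders and the same optimum.

## V. Discussion

### A. Comparison of the Proofs

Table I lists what each route needs in order to handle the infinitely many constraints of one user. All of them then call on a standard convex optimization method.

**TABLE I.** Ingredients of the proofs

| Route | Ingredients |
|---|---|
| [1], [3] | Sign test, squaring, S-lemma, multiplier search, merging of certificates, decomposition in the Lorentz cone |
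| [4] | Hildebrand's theorem on Lorentz-positive maps [5] |
| Reduction to a trust-region problem, solved as in [10] | Sign test with its own certificate, squaring, eigenvalue shift, move to the sphere |
| Lemma 1 | Eigenvalue shift, move to the sphere with a chosen phase |

The third route is the closest to ours. Lemma 1 removes its case distinction and its squaring. It also computes the convex constraint function $v$ itself, so no tolerance has to be converted back from a squared inequality.

The saving comes from the complex channel model of [1]. For real errors, which [3] and [5] also cover, Lemma 1 can fail. With $b=C=1$, $\ell(w)=w$ and $\sigma\to0$, we have $\phi\to1$ on $[-1,1]$, but $F(-1/2)\to3/2$.

### B. Notes on Computational Complexity

With $\tau=m\theta/2$ and the least admissible $T$, Theorem 1 uses

$$O\Big(K^3M^5(M+K)\ln^2\frac{LR}{m\theta}\Big) \tag{13}$$

operations and at most $T$ eigenpairs. Eigenvalue computations are also taken as available in [1], but they can be avoided within the bound (13).

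It suffices to have a number $\rho$ with $\lambda_{\max}(\boldsymbol C\boldsymbol C^*)\le\rho\le\|\boldsymbol C\|^2$, and a unit vector $\boldsymbol u$ with $\|\boldsymbol u\boldsymbol C\|^2\ge\rho-\eta$. Then $F$ is still concave, dominates $\phi$, and varies by at most $V$. On the chord in Lemma 1, $|s|\le2$ and the coefficient of $s^2$ in $q$ is at least $-\eta$. One endpoint therefore has $q(\boldsymbol w')\ge q(\boldsymbol w)-4\eta$, and so $\phi(\boldsymbol w')\ge F(\boldsymbol w)-2\sqrt\eta$. Taking $\eta=\tau^2/16$ and maximizing $F$ to within $\tau/2$ gives (7).

Such a pair is found by bisection on $[0,\|\boldsymbol C\|^2]$, starting with any unit $\boldsymbol u$. At a trial value $x$, symmetric Gaussian elimination either proves $x\boldsymbol I-\boldsymbol C\boldsymbol C^*\succ\boldsymbol 0$, or meets a nonpositive pivot and yields a unit $\boldsymbol u$ with $\|\boldsymbol u\boldsymbol C\|^2\ge x$. There are $O(\ln(2+\|\boldsymbol C\|/\tau))$ trials of $O(M^3)$ operations each.

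## VI. Conclusion

For complex error balls and positive noise, the worst channel for a conic SINR constraint is obtained from a smooth concave maximization. This fact gives the polynomial complexity of the ellipsoid method, the LMI for MSE targets, and the equivalence of the two designs. As in [1], the optimality statements concern the conic problem (2). We make no such claim for the nonconvex problem in which the real part in (1) is replaced by the modulus.

## Appendix A
## Why the Best Center Is Kept

This appendix is not used in the proofs. It shows that, with the cuts permitted in [1, Algorithm 1], no iteration bound can hold for the *current* center.

Take $M=K=1$, $\hat h=\sigma=\gamma=1$ and $\varepsilon=0$. In real coordinates, $\mathcal S=\{(x,y):x\ge\sqrt{1+y^2}\}$, and the optimum is $(1,0)$. Start from the disc of radius $5$ about the origin, and use $\boldsymbol a=(-1,0)^T$ at infeasible centers. By induction, after $i$ steps the center is $(x_i,0)$, with

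$$x_i=1-(-2/3)^i,\qquad\boldsymbol B=5\,\mathrm{diag}\big((2/3)^i,\ (2/\sqrt3)^i\big).$$

At any even $i$, the cut $\boldsymbol a=(-1,s)^T$ with $s=\sqrt{1-x_i^2}$ is also permitted, because $x_i+sy\le\sqrt{1+y^2}\le x$ on $\mathcal S$. Since $s\ge(2/3)^i$, the second entry of $\boldsymbol\xi$ is then at least $1/\sqrt2$. The next center has $|y|>(2/\sqrt3)^i$. The current center can thus be arbitrarily far from the optimum at an arbitrarily late step.
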